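# Identification of illiquid markets from superhedging costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

When claims are settled in cash, superhedging costs make no reference to the assets used for hedging. We ask whether they nevertheless determine those assets and their trading costs. We consider unconstrained markets with finite convex costs, at least two periods and no perfectly liquid risky portfolio at intermediate dates. We assume a regularity condition that excludes dominated trades, and either bounded marginal prices at the last date but one or a predictable shape of the cost function at the last date. Under these assumptions we describe all pairs of markets with the same superhedging costs. Without a cash-account, the market is determined up to a constant linear change of assets. With one, it is determined up to such a change and a constant shift of prices, unless costs are exactly quadratic in some direction at every intermediate date. The exception does occur: a Gaussian market with linear price impact in $d$ assets has a $d(d+1)/2$-parameter family of indistinguishable variants with different volatilities and depths.

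**Key words:** Illiquidity, superhedging, identifiability, Mazur–Ulam theorem

## 1 Introduction

Superhedging theory starts from a market and derives the cost of delivering a claim. In models with physical delivery, such as Kabanov's [9], claims are written in terms of the traded assets, so the assets are visible in the pricing problem. In the model of Pennanen [13, 14], claims and premiums are sequences of cash payments. The portfolio is minimized out of the superhedging cost, and the price vectors are minimized out of its dual representation; see [14, Proposition 3 and Lemma 4]. The remaining function does not even display the number of assets.

This paper asks how much of the market can be recovered from that function. For a liquid market with a cash-account, the individual assets are lost, since the price process can be replaced by its stochastic integral against any predictable invertible matrix process. Illiquidity changes the answer. We work with unconstrained markets that have finite convex costs and at least two periods, are regular and illiquid in the sense of Section 2, and satisfy one of two conditions at the last trading dates. For such markets, superhedging costs determine the number of assets and, up to a constant change of basis, the whole cost process. With a cash-account, prices can also be shifted by constants, and there is exactly one further kind of ambiguity. It arises only for costs with a quadratic direction, such as those of the linear price impact model.

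Earlier work on the inverse problem deals mainly with existence of a market that generates given prices. Jouini [7] treats price functionals with bid-ask spreads axiomatically, and Delbaen [5] studies the structure of sets of martingale measures. Closest to our setting, Jacka and Berkaoui [6] characterize the coherent risk measures that can be represented by trading a given collection of assets under proportional costs. Araujo, Chateauneuf and Faro [2, 3] describe the market structures revealed by pricing rules in one period with finitely many states. To our knowledge, uniqueness of a multiperiod illiquid market with unobserved assets has not been studied, even for proportional costs. Our uniqueness statements are false in one period; see Example 15.

Section 2 sets up the model, and Section 3 describes transformations that preserve superhedging costs. Section 4 identifies a portfolio with the set of claims that can be hedged from it. This idea is borrowed from realization theory, where a state is identified with its possible futures; see Nerode [12] and Kalman [10]. Section 5 solves the resulting functional equation and proves the main results.

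## 2 Regular markets

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t=0}^T,P)$ be a filtered probability space with $\mathcal F_0$ trivial. Relations between random variables are understood almost surely. A *market* with $d$ assets is a sequence $S=(S_t)_{t=0}^T$ of real-valued functions on $\mathbb R^d\times\Omega$ that are convex in the first argument, $\mathcal F_t$-measurable in the second, and satisfy $S_t(0)=0$. Buying the portfolio $x$ at time $t$ costs $S_t(x)$. This is the model of [14] with finite costs and no constraints.

The recession function of $S_t$ is
$$
S_t^\infty(v)=\sup_{\alpha>0}\frac{S_t(\alpha v)}{\alpha}=\sup_{u\in\mathbb R^d}\{S_t(u+v)-S_t(u)\};\tag{1}
$$
see [15, Theorem 8.5]. The lineality space $\operatorname{lin}S_t=\{v\mid S_t^\infty(v)+S_t^\infty(-v)=0\}$ consists of the vectors $v$ for which $\alpha\mapsto S_t(\alpha v)$ is linear. We call $S$ *illiquid* if $\operatorname{lin}S_t=\{0\}$ for $0<t<T$.

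For $0\le t<T$, let $L_t$ be the space of $\mathcal F_t$-measurable $\mathbb R^d$-valued random variables, and put $L_{-1}=L_T=\{0\}$. A *$t$-strategy* is a sequence $x=(x_k)_{k=t-1}^T$ with $x_k\in L_k$. We say that it *starts with* $(x_{t-1},x_t)$. Its payoff is
$$
W_t(x)=-\sum_{k=t}^TS_k(\Delta x_k),\qquad \Delta x_k=x_k-x_{k-1}.
$$
A $0$-strategy is simply called a strategy. Let $\mathcal M$ be the space of adapted real-valued processes, and define
$$
\begin{aligned}
\mathcal C&=\{c\in\mathcal M\mid \text{some strategy }x\text{ has }S_t(\Delta x_t)+c_t\le0\text{ for all }t\},\\
\mathcal K&=\{c\in L^0(\mathcal F_T)\mid \text{some strategy }x\text{ has }c\le W_0(x)\}.
\end{aligned}
$$
Note that $\mathcal K=\{\sum_tc_t\mid c\in\mathcal C\}$. Adding a cash-account to the market replaces $\mathcal C$ by $\hat{\mathcal C}=\{c\in\mathcal M\mid\sum_tc_t\in\mathcal K\}$; see [14, Example 1].

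Fix a nonnegative premium process $p\in\mathcal M$, for instance $p=(1,0,\dots,0)$. The superhedging costs without and with a cash-account are
$$
\pi(c)=\inf\{\alpha\mid c-\alpha p\in\mathcal C\},\qquad \hat\pi(c)=\inf\{\alpha\mid c-\alpha p\in\hat{\mathcal C}\}.
$$
Primes will refer to a second market $S'$, with $d'$ assets, on the same filtered space.

Superhedging costs cannot reveal the cost of a trade that nobody would make. The next definition rules out such trades.

**Definition 1** *An $\mathcal F_{t+1}$-measurable random vector $\xi$ is* risky *if $\Omega$ is a countable union of sets $B\in\mathcal F_{t+1}$, each satisfying*
$$
P(B^c\cap\{v\cdot\xi<0\}\mid\mathcal F_t)>0\ \text{ on }\{v\ne0\}\qquad\forall v\in L_t.\tag{2}
$$
*A $t$-strategy $x$ is* exposed *if there are $\mathcal F_k$-measurable marginal prices $s_k\in\partial S_k(\Delta x_k)$, $k=t,\dots,T$, whose increments are all risky. The market is* regular *if the zero strategy is exposed and, for every $t<T$, $x\in L_{t-1}$ and $y\in L_t$, some exposed $t$-strategy starts with $(x,y)$.*

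Thus a risky increment can move against every position, and it still can when any one set of the cover is discarded.

**Example 2 (Lognormal and Gaussian prices)** *Let $m$ be an adapted $\mathbb R^d$-valued process. Consider the following two models, where all the functions $G$ are finite, convex and zero at the origin.*

*(i) $S_t(x)=\sum_jm_t^jG_t^j(x^j)$, where $m_t^j>0$ and each $G_t^j$ is deterministic and strictly increasing. Put $Z_t^j=\log(m_t^j/m_{t-1}^j)$.*

*(ii) $S_t(x)=m_t\cdot x+G_t(x)$, where $G_t$ is $\mathcal F_{t-1}$-measurable for $t\ge1$. Put $Z_t=\Delta m_t$.*

*If the conditional law of each $Z_{t+1}$ given $\mathcal F_t$ has full support in $\mathbb R^d$, then $S$ is regular.*

**Proof.** Take the $t$-strategy that starts with $(x,y)$ and is zero afterwards. For $k\ge t$, the trade $\Delta x_{k+1}$ is $\mathcal F_k$-measurable. We can therefore choose $s_{k+1}^j=m_{k+1}^j\gamma^j$ with $\gamma^j>0$ in case (i), and $s_{k+1}=m_{k+1}+\gamma$ in case (ii), where $\gamma$ is $\mathcal F_k$-measurable. In case (i), all marginal prices are strictly positive. In both cases, given $\mathcal F_k$ and $v\neq0$, the values of $Z_{k+1}$ with $|Z_{k+1}|>n$ and $v\cdot\Delta s_{k+1}<0$ form a nonempty open set. The sets $B_n=\{|Z_{k+1}|\le n\}$ thus satisfy (2). The zero strategy is the case $t=0$, $y=0$. $\square$

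Model (i) includes proportional transaction costs and supply curves of the type studied in [4]. Model (ii) includes temporary price impact as in [1].

**Lemma 3** *Let $x$ be an exposed $t$-strategy with marginal prices $s$, where $t<T$. Let $z$ be a $t$-strategy with $z_{t-1}=x_{t-1}$.*

*(i) If $B\in\mathcal F_{t+1}$ satisfies (2) for $\xi=\Delta s_{t+1}$, and $W_t(z)\ge W_t(x)$ on $B^c$, then $z_t=x_t$.*

*(ii) If $W_t(z)\ge W_t(x)$, then $z=x$.*

**Proof.** Put $v=z-x$. Since $v_{t-1}=v_T=0$, the subgradient inequality gives
$$
W_t(z)-W_t(x)\le-\sum_{k=t}^Ts_k\cdot\Delta v_k=\sum_{k=t}^{T-1}v_k\cdot\Delta s_{k+1}.
$$
If $P(v_t\ne0)>0$, then $E_{t+1}=B^c\cap\{v_t\cdot\Delta s_{t+1}<0\}$ has positive probability. Since $P(v_k\cdot\Delta s_{k+1}\le0\mid\mathcal F_k)>0$, so do the successive sets $E_{k+1}=E_k\cap\{v_k\cdot\Delta s_{k+1}\le0\}$. On $E_T\subseteq B^c$ we have $W_t(z)<W_t(x)$. This proves (i). For (ii), use the same argument with $B=\emptyset$, starting at the first $k$ with $P(v_k\ne0)>0$. $\square$

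**Proposition 4** *Let $S$ and $S'$ be regular. Then $\pi=\pi'$ if and only if $\mathcal C=\mathcal C'$, and $\hat\pi=\hat\pi'$ if and only if $\mathcal K=\mathcal K'$.*

**Proof.** By [14, Theorem 8], $\mathcal C$ is closed in probability if the strategies with $S_t^\infty(\Delta x_t)\le0$ for all $t$ form a linear space. Such a strategy has $W_0(x)\ge0$, so it is zero by Lemma 3(ii). The same holds for the risky holdings when a cash-account is added. The cash holdings are then nonincreasing, and they start and end at zero, so they vanish too. Hence $\mathcal C$ and $\hat{\mathcal C}$ are closed. Since $p\ge0$, it follows that $\mathcal C=\{\pi\le0\}$ and $\hat{\mathcal C}=\{\hat\pi\le0\}$. $\square$

If $S$ is regular and each $S_t(x)$ is integrable, the dual objects of [14] carry the same information. Indeed, suppose that $x$ hedges $c\in\mathcal C$, and put $x_t^n=x_t1_{\{|x_t|\le n\}}$. The claims $c_t^n=\min\{\max\{c_t,-n\},-S_t(\Delta x_t^n)\}$ are integrable, belong to $\mathcal C$ and converge to $c$. Thus $\mathcal C$ is determined by its integrable part $\mathcal C^1$, and hence by the profit function $\sigma_{\mathcal C^1}$ of [14, Section 3].

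## 3 Transformations that preserve superhedging costs

With a cash-account, nothing changes if the assets are replaced by fixed baskets, that is, if
$$
S_t'(x)=S_t(Ax)-b\cdot x,\qquad t=0,\dots,T,\tag{3}
$$
for a constant invertible matrix $A$ and a constant vector $b$. For certain costs, the composition of the baskets may also vary in time.

**Definition 5** *A market $S'$ is a* transform *of $S$ if $d'=d$ and there are $b\in\mathbb R^d$, $N\in\mathbb R^{d\times d}$ and an adapted process $(A_t)_{t=0}^{T-1}$ of invertible matrices such that $A_0^\top N$ is symmetric,*
$$
S_t(u+\Delta A_tx)=S_t(u)+S_t(\Delta A_tx)+u\cdot Nx\qquad\forall u,x\in\mathbb R^d,\quad 0<t<T,\tag{4}
$$
*and*
$$
S_t'(x)=S_t(A_tx)-g_t(x)\quad(t<T),\qquad S_T'(x)=S_T(A_{T-1}x)+g_{T-1}(-x),\tag{5}
$$
*where*
$$
g_t(x)=b\cdot x+\tfrac12A_0x\cdot Nx+\sum_{k=1}^tS_k(\Delta A_kx).\tag{6}
$$

Formula (3) is the case $N=0$, $A_t=A$.

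**Proposition 6** *If $S'$ is a transform of $S$, then $\mathcal K=\mathcal K'$.*

**Proof.** By (4) and (6), $g_t(x+y)=g_t(x)+g_t(y)+A_ty\cdot Nx$. For $0<t<T$ we therefore have
$$
\begin{aligned}
S_t(A_ty-A_{t-1}x)&=S_t(A_t(y-x))+S_t(\Delta A_tx)+A_t(y-x)\cdot Nx\\
&=S_t'(y-x)+g_t(y-x)+g_t(x)-g_{t-1}(x)+A_t(y-x)\cdot Nx\\
&=S_t'(y-x)+g_t(y)-g_{t-1}(x).
\end{aligned}
$$
By (5), $S_0(A_0y)=S_0'(y)+g_0(y)$ and $S_T(-A_{T-1}x)=S_T'(-x)-g_{T-1}(x)$. Summing over $t$ shows that a strategy $(x_t)$ in $S'$ has the same payoff as $(A_tx_t)$ in $S$. This correspondence between strategies is bijective. $\square$

**Example 7 (Linear price impact)** *In Example 2(ii), let $G_t(x)=\frac12x\cdot\Lambda_tx$ with $\Lambda_t$ symmetric and positive definite. Let $N$ be a symmetric matrix such that $N$ and $\Lambda_0-N$ are positive definite, and put*
$$
A_t=I+\sum_{k=1}^t\Lambda_k^{-1}N.
$$
*Define $S_t'(x)=m_t'\cdot x+\frac12x\cdot\Lambda_t'x$ by $m_0'=m_0$, $\Delta m_t'=A_{t-1}^\top\Delta m_t$ and*
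$$
\Lambda_0'=\Lambda_0-N,\qquad\Lambda_t'=A_t^\top\Lambda_tA_{t-1}\ \ (0<t<T),\qquad\Lambda_T'=A_{T-1}^\top(\Lambda_TA_{T-1}+N).
$$
*Then $S'$ is a market of the same kind, and $\hat\pi'=\hat\pi$. No two of these markets are related by (3), and none is related to $S$ by (3).*

**Proof.** Write $A_t=R_tN$, where $R_t=N^{-1}+\sum_{k=1}^t\Lambda_k^{-1}$ is positive definite. Then $A_t$ is invertible, and
$$
\Lambda_t'=N(R_{t-1}\Lambda_tR_{t-1}+R_{t-1})N,\qquad t=1,\dots,T,
$$
is positive definite and $\mathcal F_{t-1}$-measurable. Condition (4) reads $\Lambda_t\Delta A_t=N$, and (5) with $b=0$ gives the stated $m'$ and $\Lambda'$. So Proposition 6 applies. All these markets have the same first price increment, which has full support. A relation (3) between two of them would thus force $A=I$, and then their matrices at time $0$ would agree. $\square$

For instance, let $d=1$ and $T=2$. The market with impact coefficients $(1,1,1)$ and price increments $(Z_1,Z_2)$ cannot be distinguished from the one with coefficients $(\frac12,\frac32,3)$ and increments $(Z_1,\frac32Z_2)$. The underlying identity is
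$$
x^2+(\tfrac32y-x)^2+(\tfrac32y)^2=\tfrac12x^2+\tfrac32(y-x)^2+3y^2.
$$
It is a discrete form of Jacobi's classical multiplicative substitution in the calculus of variations. The two markets have the same attainable payoffs, so with a cash-account they also have the same optimal utilities and indifference prices.

## 4 Recovering portfolios from claims

Throughout this section, $S$ and $S'$ are regular. For $x\in L_{t-1}$, let $\mathcal K_t(x)$ be the set of $c\in L^0(\mathcal F_T)$ dominated by the payoff of a $t$-strategy with initial position $x$. In particular,
$$
\mathcal K_0(0)=\mathcal K,\qquad\mathcal K_T(x)=\{c\mid c\le-S_T(-x)\}.
$$
For $t<T$, the set $\mathcal K_t(x)$ is the union over $y\in L_t$ of the *branches*
$$
\mathcal K_t(x,y)=\mathcal K_{t+1}(y)-S_t(y-x).
$$
A branch consists of the claims hedged by $t$-strategies that start with $(x,y)$. These strategies agree up to time $t$, so a branch is stable under pasting its elements along a countable $\mathcal F_{t+1}$-measurable partition. We show that the branches can be recovered from their union.

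**Lemma 8** *Let $0\le t<T$, let $y,\tilde y\in L_t$, and let $\gamma$ be $\mathcal F_t$-measurable. If $\mathcal K_{t+1}(y)=\mathcal K_{t+1}(\tilde y)+\gamma$, then $y=\tilde y$ and $\gamma=0$.*

**Proof.** We have $\mathcal K_t(0,y)=\mathcal K_t(0,\tilde y)+\delta$ with $\delta=\gamma+S_t(\tilde y)-S_t(y)$. Let $x$ be an exposed $t$-strategy starting with $(0,y)$. Some $z$ starting with $(0,\tilde y)$ satisfies $W_t(z)\ge W_t(x)-\delta$. Following $z$ on $\{\delta\le0\}$ and $x$ elsewhere gives a payoff of at least $W_t(x)$. By Lemma 3(ii), $z=x$ on $\{\delta\le0\}$, so $\tilde y=y$ and $\delta=0$ there. Exchanging $y$ and $\tilde y$ gives the same conclusion on $\{\delta\ge0\}$. $\square$

**Lemma 9** *Let $0\le t<T$, $x\in L_{t-1}$ and $x'\in L_{t-1}'$. Assume that $\mathcal K_t(x)=\mathcal K_t'(x')+\gamma$ for an $\mathcal F_t$-measurable $\gamma$. Then*
$$
\{\mathcal K_t(x,y)\mid y\in L_t\}=\{\mathcal K_t'(x',y')+\gamma\mid y'\in L_t'\}.
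$$

**Proof.** Fix $y\in L_t$, and let $\bar c$ be the payoff of an exposed $t$-strategy starting with $(x,y)$. Let $(B_n)$ be a cover of $\Omega$ as in Definition 1 for the first increment of its marginal prices. By assumption, $\bar c\in\mathcal K_t'(x',y')+\gamma$ for some $y'\in L_t'$. We claim that
$$
\mathcal K_t'(x',y')+\gamma\subseteq\mathcal K_t(x,y).\tag{7}
$$
Let $c$ belong to the left side. Then so does $c_n=1_{B_n}c+1_{B_n^c}\bar c$, and hence $c_n\in\mathcal K_t(x)$. A strategy that hedges $c_n$ from $x$ in the market $S$ pays at least $\bar c$ on $B_n^c$. By Lemma 3(i), it starts with $(x,y)$. Thus $c_n\in\mathcal K_t(x,y)$ for every $n$. Pasting the $c_n$ along the partition $B_n\setminus\bigcup_{k<n}B_k$ gives $c\in\mathcal K_t(x,y)$, which proves (7).

The same argument with the markets exchanged gives a $\tilde y\in L_t$ such that
$$
\mathcal K_t(x,\tilde y)\subseteq\mathcal K_t'(x',y')+\gamma\subseteq\mathcal K_t(x,y).
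$$
An exposed $t$-strategy starting with $(x,\tilde y)$ is therefore dominated by one starting with $(x,y)$. Lemma 3(ii) gives $\tilde y=y$, so equality holds in (7). The reverse inclusion between the two families follows by symmetry. $\square$

**Proposition 10** *Let $S$ and $S'$ be regular with $\mathcal K=\mathcal K'$. There are bijections $\Psi_t:L_t'\to L_t$ and maps $g_t:L_t'\to L^0(\mathcal F_t)$ with $\Psi_t0=0$ and $g_t(0)=0$ such that*
$$
S_t(\Psi_ty-\Psi_{t-1}x)-S_t'(y-x)=g_t(y)-g_{t-1}(x)\tag{8}
$$
*for all $t=0,\dots,T$, $x\in L_{t-1}'$ and $y\in L_t'$. Here $\Psi_t$ and $g_t$ are zero for $t=-1$ and $t=T$.*

**Proof.** We construct the maps recursively so that
$$
\mathcal K_{t+1}(\Psi_ty)=\mathcal K_{t+1}'(y)+g_t(y)\qquad\forall y\in L_t'.\tag{9}
$$
For $t=-1$ this is the assumption. Suppose it holds at $t-1$, where $0\le t<T$. Given $x\in L_{t-1}'$ and $y\in L_t'$, Lemma 9 provides a $z\in L_t$ with
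$$
\mathcal K_{t+1}(z)=\mathcal K_{t+1}'(y)+\big[S_t(z-\Psi_{t-1}x)-S_t'(y-x)+g_{t-1}(x)\big].
$$
By Lemma 8, neither $z$ nor the term in brackets depends on $x$. Calling them $\Psi_ty$ and $g_t(y)$, we obtain (8) and (9). The map $\Psi_t$ is onto by Lemma 9, and one-to-one by Lemma 8 applied to $S'$. Comparing the greatest elements in (9) at $t=T-1$ gives (8) for $t=T$.

Finally, summing (8) along the zero strategy shows that the strategy $(\Psi_t0)$ has zero payoff. It is therefore zero by Lemma 3(ii), and then (8) gives $g_t(0)=0$. $\square$

So far the maps $\Psi_t$ are not known to be linear or even continuous. Linearity will come from the fact that, in both markets, the cost of a trade depends only on the difference between two positions.

## 5 Identification of the market

The following is a converse of Proposition 6.

**Theorem 11** *Let $T\ge2$, and let $S$ and $S'$ be regular and illiquid. Assume one of the following.*

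*(a) $S_{T-1}^\infty$ is finite-valued.*

*(b) Each of $S_T$ and $S_T'$ is the sum of a random linear function and an $\mathcal F_{T-1}$-measurable function.*

*Then $\hat\pi=\hat\pi'$ if and only if $S'$ is a transform of $S$. In particular, $\hat\pi=\hat\pi'$ implies $d=d'$.*

Condition (a) is the finiteness assumption of [14, Theorem 14], imposed at a single date. It holds for all proportional cost models. Condition (b) holds in Example 2(ii), and whenever the final position is valued at a linear price. It places no growth restriction on the costs.

**Proof.** Sufficiency is Proposition 6. For necessity, Proposition 4 gives $\mathcal K=\mathcal K'$, so we have maps $\Psi_t$ and $g_t$ as in Proposition 10. For $0\le t<T$, regard rational vectors as constant random variables and put
$$
X_t=\mathbb Q^{d'}\cup\Psi_t^{-1}(\mathbb Q^d)\subseteq L_t'.
$$
This family is countable. For almost every $\omega$, both $\{x(\omega)\mid x\in X_t\}$ and $\{(\Psi_tx)(\omega)\mid x\in X_t\}$ are dense.

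*Step 1: $d=d'$, and $\Psi_{T-1}$ is multiplication by an invertible $\mathcal F_{T-1}$-measurable matrix.*

Write $t=T-1\ge1$ and $\Psi=\Psi_t$. Assume first (a). For $y,\tilde y\in L_t'$, equation (8) gives
$$
S_t(\Psi y-\Psi_{t-1}x)-S_t(\Psi\tilde y-\Psi_{t-1}x)=S_t'(y-x)-S_t'(\tilde y-x)+g_t(y)-g_t(\tilde y).
$$
Taking the supremum over $x\in X_{t-1}$ and using (1), we get
$$
S_t^\infty(\Psi y-\Psi\tilde y)=(S_t')^\infty(y-\tilde y)+g_t(y)-g_t(\tilde y).
$$
Let $\|v\|=S_t^\infty(v)+S_t^\infty(-v)$ be the bid-ask spread for very large trades, and define $\|\cdot\|'$ likewise. Adding the last identity to the one with $y$ and $\tilde y$ exchanged yields
$$
\|\Psi y-\Psi\tilde y\|=\|y-\tilde y\|'.\tag{10}
$$
In particular, $\|\cdot\|'$ is finite on the basis vectors, and hence everywhere. Since the markets are illiquid, both functions are norms.

For almost every $\omega$, the assignment $y(\omega)\mapsto(\Psi y)(\omega)$, $y\in X_t$, is thus an isometry between dense subsets of two finite-dimensional normed spaces. It extends to a surjective isometry $A_t(\omega)$ that fixes the origin. The Mazur–Ulam theorem [11] states that such a map between real normed spaces is linear. So $d=d'$, and $A_t$ is an invertible matrix. Its columns $\Psi e_j$ are $\mathcal F_t$-measurable. For any $y\in L_t'$, (10) gives $\|\Psi y-A_tq\|=\|y-q\|'$ for all rational $q$, and therefore $\Psi y=A_ty$.

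Now assume (b), and let $m$ and $m'$ be the coefficients of the linear parts of $S_T$ and $S_T'$. By (8) at time $T$, the variable $m\cdot\Psi y-m'\cdot y$ is $\mathcal F_t$-measurable for every $y\in L_t'$. Let $A_t$ have the columns $\Psi e_j$, and put $v=\Psi y-A_ty$. Then $m\cdot v$ is $\mathcal F_t$-measurable, and hence so is $S_T(-v)$. Since $\mathcal K_T(v)=\mathcal K_T(0)-S_T(-v)$, Lemma 8 gives $v=0$. By symmetry, $\Psi^{-1}$ is also given by a matrix, so $d=d'$ and $A_t$ is invertible.

*Step 2: If $0<t<T$ and $\Psi_t$ is given by an invertible matrix $A_t$, then $g_t$ is a polynomial of degree at most two.*

Put $F=S_t(A_t\,\cdot)$ and $F'=S_t'$. Taking $x=0$ in (8) shows that $g_t$ is given by the continuous random function $F-F'$. Let $x\in L_{t-1}'$ and $z=A_t^{-1}\Psi_{t-1}x$. Applying (8) to rational $y$ and using continuity, we have almost surely
$$
F(y-z)=F'(y-x)+g_t(y)-g_{t-1}(x)\qquad\forall y\in\mathbb R^d.\tag{11}
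$$
Fix $\omega$ outside a null set, so that this holds for all $x\in X_{t-1}$. Let $\mathcal O$ be the closure of
$$
\{F(\cdot-z)+r\mid z\in\mathbb R^d,\ r\in\mathbb R\}
$$
under locally uniform convergence, and define $\mathcal O'$ likewise from $F'$. Both sets consist of convex functions and are invariant under translations of the argument. As $x$ runs through $X_{t-1}$, both $x(\omega)$ and $z(\omega)$ run through dense sets. Hence (11) gives $\mathcal O=\mathcal O'+g_t$.

Translating this identity by $v\in\mathbb R^d$ gives
$$
\mathcal O=\mathcal O'+g_t(\cdot+v)=\mathcal O+h,\qquad h=g_t(\cdot+v)-g_t.
$$
Thus $F+nh$ is convex for every integer $n$. Dividing by $|n|$ and letting $n\to\pm\infty$ shows that $h$ and $-h$ are both convex, so $h$ is affine. The symmetric expression $g_t(x+y)-g_t(x)-g_t(y)$ is therefore bilinear. Since $A_t$ is invertible, there is a unique $\mathcal F_t$-measurable matrix $N_t$ such that
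$$
g_t(x+y)=g_t(x)+g_t(y)+A_ty\cdot N_tx\qquad\forall x,y\in\mathbb R^d.\tag{12}
$$
The function $g_t(x)-\frac12A_tx\cdot N_tx$ is then additive and continuous, hence linear.

*Step 3: In the situation of Step 2, $\Psi_{t-1}$ is also given by an invertible matrix.*

Define
$$
Q_t=\{(v,w)\in\mathbb R^d\times\mathbb R^d\mid S_t(u+v)=S_t(u)+S_t(v)+u\cdot w\ \ \forall u\in\mathbb R^d\}.
$$
Membership means that $S_t(u+v)-S_t(u)-u\cdot w$ does not depend on $u$, so $Q_t$ is a closed additive group. If $(v,0)\in Q_t$, then $S_t(nv)=nS_t(v)$ for all integers $n$, which forces $v\in\operatorname{lin}S_t=\{0\}$. Each $w$ is thus paired with at most one $v$.

For $x\in L_{t-1}'$, put $v(x)=A_tx-\Psi_{t-1}x$. Substituting $y=x+A_t^{-1}u$ in (11) and using (12), we get
$$
S_t(u+v(x))=S_t(u)+u\cdot N_tx+g_t(x)-g_{t-1}(x)\qquad\forall u\in\mathbb R^d.
$$
Equivalently,
$$
(v(x),N_tx)\in Q_t,\qquad g_t(x)-g_{t-1}(x)=S_t(v(x)).\tag{13}
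$$
By the group property and the uniqueness just noted, $v$ is almost surely additive on $\mathbb Q^d$. It therefore agrees on $\mathbb Q^d$ with a matrix $V$. As $Q_t$ is closed, $(Vx,N_tx)\in Q_t$ for all $x\in\mathbb R^d$. Uniqueness now gives $v(x)=Vx$ for every $x\in L_{t-1}'$.

It follows that $\Psi_{t-1}$ is multiplication by $A_{t-1}=A_t-V$. This matrix is $\mathcal F_{t-1}$-measurable because its columns are $\Psi_{t-1}e_j$. It is invertible because $\Psi_{t-1}$ is onto.

*Step 4: Conclusion.*

By backward induction, every $\Psi_t$ with $0\le t<T$ is given by an invertible matrix $A_t$. Equation (8), with $x=0$ for $t<T$ and with $y=0$ for $t=T$, gives (5). By Step 3, (4) holds with $N_t$ in place of $N$, and
$$
g_{t-1}=g_t-S_t(\Delta A_t\,\cdot),\qquad 0<t<T.\tag{14}
$$
Combining these facts with (12), we find
$$
g_{t-1}(x+y)-g_{t-1}(x)-g_{t-1}(y)=A_ty\cdot N_tx-\Delta A_ty\cdot N_tx=A_{t-1}y\cdot N_tx.
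$$
For $t\ge2$ this says that $N_{t-1}=N_t$. For $t=1$, since $g_0$ and $A_0$ are deterministic, it shows that the common value $N$ is deterministic and that $A_0^\top N$ is symmetric. It also gives $g_0(x)=b\cdot x+\frac12A_0x\cdot Nx$ for some $b\in\mathbb R^d$. Formula (6) now follows from (14). $\square$

Conditions (a) and (b) were used only in Step 1. We do not know whether the theorem holds without them.

Condition (4) is very restrictive when $N\ne0$. Call $v$ a *quadratic direction* of $S_t$ if $\alpha\mapsto S_t(\alpha v)$ is a polynomial of degree exactly two.

**Corollary 12** *Under the assumptions of Theorem 11, suppose that for some $0<t<T$ there is a set of positive probability on which $S_t$ has no quadratic direction. Then $\hat\pi=\hat\pi'$ if and only if (3) holds for a constant invertible matrix $A$ and a constant vector $b$.*

**Proof.** Let $S'$ be a transform of $S$, and suppose that $w=Nx\ne0$ for some $x$. Put $v=\Delta A_tx$. By (4), $v\ne0$ and
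$$
S_t((\alpha+\beta)v)=S_t(\alpha v)+S_t(\beta v)+\alpha\beta\,v\cdot w\qquad\forall\alpha,\beta\in\mathbb R.
$$
Hence $\alpha\mapsto S_t(\alpha v)$ is a polynomial of degree at most two. It is not linear, since $\operatorname{lin}S_t=\{0\}$. So $S_t$ has a quadratic direction almost surely, a contradiction. Thus $N=0$. Then $(\Delta A_kx,0)\in Q_k$ for all $x$ and $0<k<T$, so $A_k$ is constant and (5) reduces to (3). $\square$

The extra hypothesis is automatic under (a). It also holds if $\partial S_t(0)$ has nonempty interior, that is, if every portfolio has a positive bid-ask spread. An arbitrarily small spread at a single intermediate date therefore removes the ambiguity in Example 7.

Without a cash-account, superhedging costs also record the timing of payments. This removes the ambiguity for all costs, quadratic or not.

**Corollary 13** *Under the assumptions of Theorem 11, $\pi=\pi'$ if and only if there is a constant invertible matrix $A$ such that $S_t'(x)=S_t(Ax)$ for all $x$ and $t$.*

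**Proof.** Sufficiency is clear. If $\pi=\pi'$, then $\mathcal C=\mathcal C'$, and hence $\mathcal K=\mathcal K'$. By Theorem 11, $S'$ is a transform of $S$.

Let $y\in\mathbb R^d$, and let $x$ be an exposed strategy in $S$ with $x_0=y$. The process $(-S_t(\Delta x_t))$ belongs to $\mathcal C'$, so some strategy $x'$ satisfies
$$
S_t'(\Delta x_t')\le S_t(\Delta x_t),\qquad t=0,\dots,T.
$$
By the proof of Proposition 6, the strategy $(A_tx_t')$ has payoff $W_0'(x')\ge W_0(x)$ in $S$. It equals $x$ by Lemma 3(ii). The two payoffs thus agree, so all the inequalities above are equalities. At $t=0$ this means that $g_0(A_0^{-1}y)=0$. Since $y$ was arbitrary, $b=0$ and $N=0$. As in the previous proof, $A_t$ is then constant. $\square$

When each asset has its own quotes, as in the model of Jouini and Kallal [8], even the basis can be recovered.

**Example 14 (Bid-ask spreads)** *Let $T\ge2$. Let $S$ and $S'$ be regular markets of the form*
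$$
S_t(x)=\sum_j\big(\bar s_t^j(x^j)^+-\underline s_t^j(x^j)^-\big),\qquad\underline s_t^j<\bar s_t^j.
$$
*Then $\hat\pi=\hat\pi'$ if and only if $d=d'$ and, after renumbering the assets, there are constants $a^j\ne0$ and $b^j$ such that*
$$
[\underline s_t'^{\,j},\bar s_t'^{\,j}]=a^j[\underline s_t^j,\bar s_t^j]-b^j\qquad\text{for all }t\text{ and }j.
$$

**Proof.** Both markets are illiquid and (a) holds, so Corollary 12 applies. Relation (3) is equivalent to $\partial S_t'(0)=A^\top\partial S_t(0)-b$ for all $t$. These subdifferentials are boxes with nonempty interior and edges parallel to the coordinate axes. An invertible affine map takes edges to edges, so $A$ is the product of a permutation matrix and a diagonal matrix. $\square$

The last example shows the role of the remaining assumptions.

**Example 15 (Limits of identification)** *Corollary 12 fails if regularity or illiquidity is omitted. For $T=1$, both Theorem 11 and the conclusion (3) fail, even for regular markets with proportional costs.*

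**Proof.** Adding an asset with cost $|x|$ at every date changes $d$ but not $\mathcal K$, so regularity cannot be omitted.

Next, take $G=0$ in Example 2(ii). Replacing $\Delta m_t$ by $A_{t-1}^\top\Delta m_t$, for any adapted invertible $A_t$, preserves both regularity and $\mathcal K$. The new market is related to the old one by (3) only if $A_t$ is constant.

Finally, let $T=d=1$, $\lambda>1$ and $S_t(x)=m_t(\lambda x^+-x^-)$, with $m$ as in Example 2(i). Define
$$
S_0'(x)=m_0(\lambda^2x^+-x^-),\qquad S_1'(x)=\lambda m_1x.
$$
Both markets are regular. In each, the payoffs of strategies are the nonnegative multiples of $m_1-\lambda m_0$ and of $m_0-\lambda m_1$, so $\mathcal K=\mathcal K'$. However, $S_1'$ is linear, whereas every transform of $S$ has a kink at the origin at time $1$. $\square$
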